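# Using Free BDDs for Troubleshooting with Several Faults: Tight Bounds on Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean kernel of a single-fault troubleshooting model has an ordered binary decision diagram of quadratic size. We determine what can be gained when the diagram is free, so that different paths may test the variables in different orders. Fix the number $m$ of faults, and consider models with $n$ variables, bounded depth, and bounded degree apart from the problem defining variable. The worst-case size of a free diagram is then $\Theta(n\log^m n)$, whereas ordered diagrams can require $\Omega(n^{m+1})$ nodes. Both lower bounds hold already for degree three.

The upper bound comes from a general construction. For fixed $k$, a first-order definable family of vertex sets of size at most $k$ has free diagrams of size $O(n^{1+\varepsilon})$ on a nowhere dense graph class. On a class of bounded expansion the size is $O(n\log^{k-1}n)$, which is optimal in the worst case. For subgraph-closed classes and models of bounded depth, nowhere denseness is exactly the condition under which the exponent of $n$ can be made independent of $m$.

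## 1 INTRODUCTION

A Bayesian network for a technical device often contains a large deterministic kernel. [Nielsen et al., 2000] compile this kernel into a reduced ordered binary decision diagram (ROBDD) [Bryant, 1986], after which counting takes time linear in the size of the diagram. For troubleshooting with a single fault they prove a quadratic size bound. For $m$ faults they leave a practical bound open, and they point to heuristics for choosing the variable ordering.

Their counting procedure, however, does not need an ordering. It only needs that no path tests a variable twice, and diagrams with this property are called *free* (FBDDs). In this paper we ask how small the kernel becomes when the ordering is given up.

For fixed $m$, and for models of bounded degree and depth, the worst-case answer is
$$\Theta(n\log^m n).$$
Each fault thus costs a factor $\log n$. On the models used for the lower bound, each fault costs an ROBDD at least a factor $n$.

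Free diagrams have long been known to be more succinct than ordered ones on particular functions [Wegener, 2000]. When the number of true variables is unrestricted, sparseness does not make them nearly linear, even at bounded treewidth [Razgon, 2016]. The closest positive results concern first-order queries. Their answers can be counted in almost linear time on nowhere dense classes [Grohe and Schweikardt, 2018], [van Bergerem and Schweikardt, 2026]. On classes of bounded expansion they have linear-size circuits with sum, product and permanent gates [Toruńczyk, 2020]. These methods do not produce decision diagrams, and eliminating products from a circuit can have quasi-polynomial cost [Beame et al., 2013]. We show that a deterministic read-once diagram suffices on all these classes, and we determine the worst-case overhead for bounded expansion exactly. To our knowledge both the construction and the matching lower bound are new.

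Section 2 explains the idea for one fault. Sections 3 and 4 define the diagrams and the models. Section 5 gives the construction and Section 6 the matching lower bound. Section 7 shows that the sparseness assumption cannot be weakened for subgraph-closed classes.

## 2 A MOTIVATING EXAMPLE

Suppose that causes and subsystems form a bipartite graph of bounded degree. A configuration is legal if its true variables are one cause and one adjacent subsystem.

We test the variables along a fixed list until a true variable $x$ appears, and then we test the neighbours of $x$. It remains to check that everything else is false. This check depends on $x$, because it must skip the neighbours of $x$. With a separate chain of nodes for each $x$ the diagram is quadratic.

Instead we make the diagram forget $x$. Divide the list into nested blocks of sizes $2,4,8,\ldots$. Test the block of size 2 containing $x$ together with its neighbours, then do the same for the block of size 4, and so on. Once a block has been treated, all computations that started in it have tested the same variables, and those that have not rejected can be merged. Each block size costs $O(n)$ nodes, so the total is $O(n\log n)$.

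Sharing work along a binary tree is a familiar device, see e.g. [Kaski et al., 2012]. Two difficulties arise in our setting. The tests made in order to forget one fault may uncover another, and neighbourhoods are large when the degree is unbounded.

## 3 BOOLEAN FUNCTIONS AND FBDDS

We identify an assignment to a set $V$ of Boolean variables with the set $A\subseteq V$ of true variables.

**Definition 1.** An *FBDD* is a rooted directed acyclic graph with terminals 0 and 1. Every other node is labelled by a variable and has a 0-arc and a 1-arc. No variable occurs twice on a directed path. The diagram is *ordered* if all paths respect one linear ordering of the variables. Its *size* is its number of nodes.

Give the two values of each variable nonnegative weights summing to one. One pass through an FBDD then yields the total weight of the satisfying assignments. This covers counting, priors on causes, and evidence on individual variables.

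We shall describe diagrams by *strategies*, which choose the next untested variable from the answers received so far. A *state* of a strategy is a reachable pair $(Q,A)$, where $Q$ is the set of tested variables and $A\subseteq Q$ is the set of those found true. For a function $f$, the *residual* of the state is the function $A'\mapsto f(A\cup A')$ on subsets of $V\setminus Q$. The state is *live* if its residual is not identically 0. Its *signature* consists of $Q$ and the residual.

**Lemma 1.** If the live states with $Q\ne V$ have at most $s$ signatures, then $f$ has an FBDD of size at most $s+2$.

*Proof.* Create a node for each signature. Choose one state with that signature, and label the node with the variable tested next in that state. Each arc leads to the node for the signature of the corresponding successor state. If the successor is not live, the arc leads to 0, and if it is live with $Q=V$, the arc leads to 1. Along each arc the tested variable is added to $Q$, so the diagram is free. By downward induction on $|Q|$, every node computes its residual. □

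## 4 TROUBLESHOOTING WITH SEVERAL FAULTS

We use the models of [Nielsen et al., 2000], omitting the action variables, which lie outside the kernel.

**Definition 2.** A *model* is a directed acyclic graph on *system variables* and *causes*. Every system variable has a directed path to the *problem defining* system variable $S$. A cause $C$ has no parents, and its children form a nonempty set $\mathcal S_C$ of system variables other than $S$. We write $\Pi_T$ for the system variables that are parents of $T$, and call the system variable $T$ *elementary* if $\Pi_T=\emptyset$.

The *depth* of a model is the greatest length of a directed path of system variables. Its *graph* $G=(V,E)$ is obtained by deleting $S$ and ignoring directions, and $n=|V|$. Its *degree* is the maximum degree of $G$. In particular, $S$ may have any number of parents.

**Definition 3.** Let true mean faulty. The *$m$-fault kernel* $B_m$ is the conjunction of the following conditions.

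1. A non-elementary system variable $T$ is true iff some member of $\Pi_T$ is true, and at most $m$ members of $\Pi_T$ are true.
2. If a cause $C$ is true, then exactly one member of $\mathcal S_C$ is true.
3. At most $m$ causes are true, and $S$ is true iff some cause is true.
4. At most $m$ elementary variables are true.

For $m=1$, conditions 1–3 are the kernel of [Nielsen et al., 2000]. Condition 4 is then redundant, since the true system variables form a single path. That paper treats several faults informally, so in Section 6 we isolate the two properties of $B_m$ that the lower bound needs.

If $S$ is false, then so is every other variable, and this can be checked with $n$ nodes. It therefore suffices to study the function $f_m$ on subsets of $V$ obtained by setting $S$ to true. It has three properties.

- In depth $d$, an accepted set has at most $m+(m+m^2+\cdots+m^d)$ elements. Indeed, every true system variable has a path of true variables to $S$, and condition 1 bounds the branching.
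- An accepted set induces at most $m$ components in $G$, since each component contains an elementary variable.
- For fixed $m$, the conditions are first-order statements about the directed graph on $V$, with colours marking the causes, the elementary variables and the parents of $S$.

## 5 FBDDS FOR SPARSE MODELS

Fix $k\ge1$ and a first-order sentence $\varphi$ about coloured directed graphs with one additional unary symbol $X$. Given such a graph, with underlying undirected graph $G=(V,E)$, let $f_{\varphi,k}(A)=1$ iff $|A|\le k$ and $\varphi$ holds for $X=A$.

A *depth-$r$ minor* of $G$ is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $r$. A class $\mathcal C$ is *nowhere dense* if, for every $r$, some clique is not a depth-$r$ minor of any member. It has *bounded expansion* if, for every $r$, these minors have bounded average degree. Planar graphs and graphs of bounded degree form classes of bounded expansion, and bounded expansion implies nowhere denseness.

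**Theorem 1.** Fix $\varphi$, $k$ and $\mathcal C$. For $G\in\mathcal C$ with $n\geq 2$ vertices, $f_{\varphi,k}$ has an FBDD of size

a) $O(n^{1+\varepsilon})$ for every fixed $\varepsilon>0$, if $\mathcal C$ is nowhere dense;

b) $O(n\log^{k-1}n)$, if $\mathcal C$ has bounded expansion;

c) $O(n\log^m n)$, if $\mathcal C$ has bounded degree and every accepted set induces at most $m$ components.

The proof occupies Sections 5.1–5.4. Constants may depend on $\varphi$, $k$ and $\mathcal C$. For disjoint $I,Z\subseteq V$, let $N^r_Z(I)$ be the set of vertices at distance at most $r$ from $I$ in $G-Z$.

### 5.1 Forgetting true variables

A true variable can essentially be forgotten once its surroundings have been tested. The following is a form of the separation lemma of [Pilipczuk et al., 2018], and we recall their argument.

**Lemma 2.** There is an integer $\rho\ge1$, depending only on $\varphi$, with the following property. Let $Q,Z\subseteq V$. The sets $A\subseteq Q$ with $|A|\le k$ and $N^\rho_Z(A\setminus Z)\subseteq Q$ give rise to a number of residuals that is bounded in terms of $\varphi$, $k$ and $|Z|$.

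*Proof.* Delete all arcs incident with $Z$. For each $z\in Z$, add colours marking $z$, its in-neighbours and its out-neighbours. The old arc relation is definable without quantifiers in the new structure. Hence "$\varphi$ holds when $X$ consists of the entries of $\bar x$ and $\bar y$" is expressed there by a formula with the same quantifier rank as $\varphi$. We let $\bar x$ enumerate $A$, and let $\bar y$ enumerate a subset of $V\setminus Q$ of size at most $k-|A|$.

By [Gaifman, 1982], this formula is a Boolean combination of sentences and of formulas evaluated in the $r$-neighbourhood of $\bar x\bar y$, where $r$ depends only on the quantifier rank. Put $\rho=2r+1$. In the new structure, $A$ has distance more than $\rho$ from $V\setminus Q$. So the neighbourhood is the disjoint union of the $r$-neighbourhoods of $\bar x$ and of $\bar y$.

By the Feferman–Vaught theorem, the truth value of a formula in a disjoint union is determined by the truth values of finitely many formulas in the two parts. These formulas depend only on $\varphi$, $k$ and $|Z|$. Their values in the part around $\bar x$, together with $|A|$, determine the residual. □

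From now on $R=k\rho$.

### 5.2 Schedules

The nested blocks of Section 2 are replaced by trees in which a few vertices may also be set aside, or *pinned*.

**Definition 4.** Let $L,Z\subseteq V$ be disjoint. A *schedule* for $(L,Z)$ is an ordered rooted tree of *tasks*. Each task $\nu$ carries a pair $(I_\nu,Z_\nu)$, and the root carries $(L,Z)$. The leaves are the tasks with $I_\nu=\emptyset$. Every other task is of one of two kinds.

- A *split* has two children $(I',Z_\nu)$ and $(I'',Z_\nu)$, where $I',I''$ partition $I_\nu$ into nonempty sets.
- A *pin* has a vertex $z_\nu\notin Z_\nu$ and one child $(I_\nu\setminus\{z_\nu\},\,Z_\nu\cup\{z_\nu\})$. It is a *testing pin* if $z_\nu\in I_\nu$.

A task $\nu$ *sees* the vertices of $N^R_{Z_\nu}(I_\nu)$. The *load* of the schedule is the largest number of tasks that see one vertex.

Each $y\in L$ is the vertex of exactly one testing pin. If the load is at most $P$, then a path from the root contains at most $P$ non-leaf tasks, because their sets $I_\nu$ have a common element.

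We use two known facts.

**Weak colourings** [Zhu, 2009], [Nešetřil and Ossona de Mendez, 2011]. Given an ordering of $V$, call $c$ *weakly $r$-reachable* from $y$ if $c$ is the least vertex on some path of length at most $r$ from $y$ to $c$. For fixed $r$, every $G\in\mathcal C$ has an ordering in which at most $w$ vertices are weakly $r$-reachable from any one vertex. Here $w=O(1)$ for bounded expansion, and $w=O(n^\delta)$ for every $\delta>0$ if $\mathcal C$ is nowhere dense.

**The splitter game** [Grohe et al., 2017, Theorem 4.2]. The game starts with the arena $H=V$. In each round, Connector chooses $c\in H$ and Splitter chooses a set $W$ of at most $s$ vertices. The new arena is the ball of radius $r$ around $c$ in $G[H]$, with $W$ removed. If $\mathcal C$ is nowhere dense, then for every $r$ there are $\ell,s$ such that Splitter can empty the arena within $\ell$ rounds on every $G\in\mathcal C$.

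Combining these two facts is the method of [Grohe et al., 2017]. Our schedules resemble the game trees of [van Bergerem and Schweikardt, 2026].

**Lemma 3.** Every pair $(L,Z)$ has a schedule with $O(1)$ pins on each path from the root and with load at most $P$. Here $P=O(n^\delta)$ for every $\delta>0$ if $\mathcal C$ is nowhere dense, and $P=O(\log n)$ if $\mathcal C$ has bounded expansion. For bounded degree we can also require $I_\nu=\{z_\nu\}$ at every pin.

*Proof.* For bounded degree, halve $L$ repeatedly and pin each singleton. The tasks on one level have disjoint sets $I_\nu$, so $O(1)$ of them see a given vertex.

In general, apply both facts with $r=2R$. We build the schedule in rounds. A round starts from a pair $(I,Z)$ and an arena $H\supseteq N^R_Z(I)$; initially $H=V$.

Partition $I$ into classes $I_c$, placing $x$ in $I_c$ if $c$ is the least vertex of $N^R_Z(\{x\})$. If $x\in I_c$ and $y\in N^R_Z(\{x\})$, then $N^R_Z(\{x\})$ contains a path of length at most $2R$ from $y$ to $c$. This has two consequences.

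- The vertex $c$ is weakly $2R$-reachable from $y$. So each $y$ lies in at most $w$ of the sets $N^R_Z(I_c)$.
- The set $N^R_Z(I_c)$ is contained in the ball of radius $2R$ around $c$ in $G[H]$.

Separate the nonempty classes by a balanced binary tree of splits. For the class $I_c$, let Connector play $c$, and let $W$ be Splitter's answer. Pin the vertices of $W\setminus Z$ one at a time, stopping if the class becomes empty. By the second consequence, $N^R_{Z\cup W}(I_c\setminus W)$ lies in the new arena, so the next round can start. Every branch ends within $\ell$ rounds and has at most $\ell s$ pins.

If a task sees $y$, then so does its parent. If a split sees $y$, then so does one of its children. By the first consequence, a round therefore has at most $w(\lceil\log_2n\rceil+s)$ tasks that see $y$, and $y$ is seen in at most $w$ of the rounds immediately below it. The load is at most $\ell w^\ell(\lceil\log_2n\rceil+s)$. □

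Fix such a schedule $\Sigma(L,Z)$ for every pair $(L,Z)$.

### 5.3 The testing strategy

**Algorithm 1.** *Visit the root of $\Sigma(V,\emptyset)$, where a visit of a task $\nu$ proceeds as follows.*

i) *If $\nu$ is a testing pin and $z_\nu$ is untested, test $z_\nu$.*

ii) *Visit the children of $\nu$ in order.*

iii) *Let $j$ be the number of true variables found during steps (i) and (ii). If $j>0$, visit the root of $\Sigma\big(N^{j\rho}_{Z_\nu}(I_\nu),Z_\nu\big)$.*

A variable counts as *found* only at the moment when it is tested. We run the algorithm only on inputs with at most $k$ true variables. Nested executions of step (iii) are caused by disjoint nonempty sets of true variables. So at most $k$ of them are pending at any time, and the algorithm terminates.

The next lemma is the purpose of step (iii). The set tested by a visit depends on how many true variables it finds, but not on where they are.

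**Lemma 4.** Suppose that a visit of $\nu$ finds $j$ true variables in total. Then it tests only variables in $N^{j\rho}_{Z_\nu}(I_\nu)$, and on its return all of these have been tested. If $j>0$, the true variables found lie in $N^{(j-1)\rho}_{Z_\nu}(I_\nu)$. In particular, $N^\rho_{Z_\nu}(\{x\})$ has been tested for each such variable $x$.

*Proof.* We use induction over the recursion. Let steps (i) and (ii) find $j_1$ true variables. Passing to a child can only shrink $I_\nu$ and enlarge $Z_\nu$. So these steps leave all of $I_\nu$ tested and test nothing outside $L=N^{j_1\rho}_{Z_\nu}(I_\nu)$. This settles the case $j_1=0$.

If $j_1>0$, the true variables found so far lie in $N^{(j_1-1)\rho}_{Z_\nu}(I_\nu)$. Apply the induction hypothesis to the visit in step (iii), which finds $j-j_1$ true variables, and use $N^{r}_{Z_\nu}(L)=N^{r+j_1\rho}_{Z_\nu}(I_\nu)$. □

### 5.4 Counting signatures

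Consider a moment at which a visit of a testing pin begins. The active tasks form a stack. Let $\nu_0,\ldots,\nu_{p-1}$ be those that are in step (iii), in order of activation, with numbers $j_0,\ldots,j_{p-1}\geq1$. Let $\nu_p$ be the testing pin. The other active tasks are the proper ancestors of the $\nu_i$ in their respective schedules.

The *parts* of a split are the visits of its two children. The parts of a pin are step (i) and the visit of its child. The *record* of the moment lists the stack, together with the number of true variables found in each completed part of each active task. The *credit* of an active task is the sum of its numbers. The credits add up to the number of true variables found so far.

**Lemma 5.** Each record corresponds to $O(1)$ signatures.

*Proof.* Every test so far was made in a completed part of an active task. By Lemma 4, the record therefore determines the tested set $Q$.

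Let $Z^*$ consist of $Z_{\nu_p}$ and the vertices $z_{\nu_i}$ of the pins among $\nu_0,\ldots,\nu_{p-1}$. The record determines $Z^*$, and $|Z^*|=O(1)$ because the stack meets at most $k+1$ schedules.

A true variable found in step (i) of an active task belongs to $Z^*$. Any other true variable $x$ found so far was found in a completed visit of a child $\nu'$ of an active task, and $Z_{\nu'}\subseteq Z^*$. If $x\notin Z^*$, Lemma 4 gives
$$N^\rho_{Z^*}(\{x\})\subseteq N^\rho_{Z_{\nu'}}(\{x\})\subseteq Q.$$
Now apply Lemma 2 to $Q$ and $Z^*$. □

**Lemma 6.** For $b\le k$, there are $O(nP^b)$ records in which at most $b$ tasks have positive credit.

*Proof.* There are $n$ choices for $y=z_{\nu_p}$, and $O(1)$ choices for $p\le b$ and $j_0,\ldots,j_{p-1}$. We have
$$I_{\nu_{i+1}}\subseteq N^{j_i\rho}_{Z_{\nu_i}}(I_{\nu_i}),\qquad Z_{\nu_i}\subseteq Z_{\nu_{i+1}},\qquad \sum_i j_i\rho\le R.$$
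Hence every $\nu_i$ sees $y$.

This leaves at most $P$ choices for $\nu_0$. Together with $j_0$, this task determines the next schedule, in which there are at most $P$ choices for $\nu_1$, and so on. In the last schedule, $\nu_p$ is determined by $y$. So there are at most $P^p$ stacks.

Each stack has at most $(k+1)P$ tasks. Apart from $\nu_0,\ldots,\nu_{p-1}$, at most $b-p$ of them have positive credit. The record can thus be completed in $O(P^{b-p})$ ways. □

*Proof of Theorem 1.* For (a) and (b), follow Algorithm 1, but if a $k$-th true variable appears, report it to the algorithm as false. The algorithm then sees at most $k-1$ true variables, so it has $O(nP^{k-1})$ records. By Lemma 5, this bounds the number of signatures of states with fewer than $k$ true variables.

In a live state with $k$ true variables, the residual says that all remaining variables are false, and $Q$ is determined by one of the same records. States with more true variables are not live. Lemmas 1 and 3 now give (a) and (b).

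For (c) we may assume $m\le k$. Use the bounded-degree schedules and report all answers truthfully. Every live state occurs in the run on some accepted input $A$. Call a visit of a pin *outer* if no other pin is active when it begins. Every test takes place within an outer visit, and the task of an outer visit has $Z_\nu=\emptyset$.

By Lemma 4, when an outer visit returns, all neighbours of the true variables found in it have been tested. By induction, each outer visit therefore finds a union of components of $G[A]$. When an outer visit begins, each positive credit thus accounts for at least one whole component. By Lemma 6 there are $O(nP^m)$ records at such moments.

During the outer visit of a pin $\nu$, every schedule called has $L\subseteq N^R_\emptyset(\{z_\nu\})$, and hence has bounded size. At most $k$ of these schedules are nested. So the record at the start of the visit has only $O(1)$ extensions during the visit. Lemmas 5 and 1 complete the proof. □

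The three properties listed in Section 4 give the following.

**Corollary 1.** Fix $m$ and the depth. On models of bounded degree, $B_m$ has FBDDs of size $O(n\log^m n)$. On models with graphs in a nowhere dense class, it has FBDDs of size $O(n^{1+\varepsilon})$ for every $\varepsilon>0$.

## 6 A MATCHING LOWER BOUND

Algorithm 1 pays one logarithm for each fault that is in the process of being forgotten. We now show that every FBDD must do so. Throughout this section $m\ge1$ is fixed and $n$ is sufficiently large.

Write $e(A,A')$ for the number of edges between disjoint sets $A$ and $A'$. There are a constant $0<h\le1$ and arbitrarily large 3-regular bipartite graphs $G=(V,E)$ with
$$e(A,V\setminus A)\ge h|A|\quad\text{whenever }|A|\le n/2.$$
By Cheeger's inequality, the bipartite Ramanujan graphs of [Marcus et al., 2015] are an example. Let one side of $G$ be the causes, and let the other side be elementary variables, all of them parents of $S$. This is a model of depth one and degree three.

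Let $f$ be any function on subsets of $V$ with the following two properties.

- It accepts the vertex set of every induced matching with $m$ edges.
- It rejects every set that has more than $m$ vertices on one side, or that contains a cause but none of its neighbours.

The function $f_m$ qualifies. So do the variants that require exactly $m$ faults or let a cause affect several subsystems. Further, let $g$ accept precisely the independent sets of size at most $m+1$.

**Theorem 2.** Every FBDD for $f$, and every FBDD for $g$, has size $\Omega(n\log^m n)$.

Thus the first bound of Corollary 1 is optimal. Taking $k=m+1$, the function $g$ shows that Theorem 1(b) is optimal for every $k\ge2$.

### 6.1 What a node remembers

Fix an FBDD for $f$ or for $g$. A *pattern* is a sequence of $j\le m$ oriented edges $(x_1,y_1),\ldots,(x_j,y_j)$ forming an induced matching. It is *full* if $j=m$. Its *input* consists of all $x_i$ and $y_i$ in the case of $f$, and of the $x_i$ alone in the case of $g$. Its *path* is the path of this input in the diagram. The input of a full pattern is accepted.

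For a node $v$, let $U_v$ be the set of variables occurring at or below $v$, and let $W_v=V\setminus U_v$. All variables tested before $v$ lie in $W_v$. Hence, if the inputs $A$ and $A'$ both pass through $v$ and $A'$ is accepted, then the *splice* $(A\cap W_v)\cup(A'\cap U_v)$ is accepted.

**Lemma 7.**

1. The path of every pattern tests at least $n/4$ variables.
2. If the path of a full pattern passes through $v$, then it tests all but at most $2m$ variables of $W_v$ before $v$.
3. For each $v$ there is a set $E_v$ of at most $48m$ oriented edges with the following property. If the path of a full pattern passes through $v$, and $x_i\in W_v$ and $y_i\in U_v$, then $(x_i,y_i)\in E_v$.

*Proof.* (1) Otherwise more than $3n/4$ edges have both ends untested. Using such edges, extend the pattern greedily to induced matchings with $m$ and with $m+2$ edges. The two corresponding inputs have the same path, but only the first is accepted.

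(2) A variable of $W_v$ that is not tested before $v$ is never tested on this path. For $f$, such a variable must be one of the $2m$ true variables, since adding any vertex leads to rejection. For $g$, at most one such variable is false, since adding two vertices leads to rejection. This gives at most $m+1\le2m$ variables.

(3) Fix the input $A'$ of one full pattern through $v$. Let $E_v$ consist of the oriented edges with an end in $A'$ or adjacent to $A'$. There are at most $8m$ such ends, so $|E_v|\le48m$. Let $A$ be the input of a pattern as in the statement.

For $f$, both splices of $A$ and $A'$ are accepted. One of them takes from $A$ the part that contains the cause of $(x_i,y_i)$ but not its partner. This cause has no other neighbour in $A$, so it has a neighbour in $A'$.

For $g$, suppose that $y_i$ is neither in $A'$ nor adjacent to it. Then $A'\cup\{y_i\}$ is accepted and passes through $v$. Splicing $A$ with it gives an accepted set containing both $x_i$ and $y_i$, a contradiction. □

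### 6.2 Keeping an expander untested

Call $K\subseteq V$ *$(\eta,\beta)$-expanding* if $e(A,K\setminus A)\ge\eta|A|$ for all $A\subseteq K$ with $|A|\le\beta$. The next lemma is a simple form of expander pruning, cf. [Saranurak and Wang, 2019].

**Lemma 8.** Let $K$ be $(\eta,\beta)$-expanding with $0<\eta\le1$, and let $Y\subseteq K$ satisfy $14|Y|/\eta\le\beta$. Then there is an $(\eta/2,\beta/2)$-expanding set $K'\subseteq K\setminus Y$ with
$$|K\setminus K'|\le7|Y|/\eta\qquad\text{and}\qquad e(Y,K')\ge\eta|Y|.$$

*Proof.* Choose a largest $M\subseteq K\setminus Y$ such that $|M|\le\beta$ and $e(M,K\setminus(Y\cup M))\le\eta|M|/2$. The empty set qualifies. Put $K'=K\setminus(Y\cup M)$.

Expansion gives $\eta|M|\le3|Y|+\eta|M|/2$. Hence $|Y\cup M|\le7|Y|/\eta\le\beta/2$. If some $A\subseteq K'$ violated the claimed expansion, then $M\cup A$ would contradict the choice of $M$. Finally,
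$$e(Y,K')=e(Y\cup M,K')-e(M,K')\ge\eta|Y\cup M|-\eta|M|/2\ge\eta|Y|.\qquad\square$$

### 6.3 Faults on separated time scales

We reveal the faults one after another, at rapidly decreasing intervals. There are $\Omega(\log^m n)$ choices for the orders of magnitude of these intervals. A weighting argument shows that each choice contributes $\Omega(n)$ nodes.

*Proof of Theorem 2.* Put
$$\eta=h2^{-m},\qquad \tau_0=\lfloor\eta n/2^{m+5}\rfloor,$$
and fix an integer $\Lambda>60m/\eta^2$. For $1\le j\le m$, let $\mathcal T_j$ be the set of powers of $\Lambda$ between $n^{(m+1-j)/(m+2)}$ and $n^{(m+2-j)/(m+2)}$. Then $|\mathcal T_j|=\Omega(\log n)$. Every choice of $\tau_j\in\mathcal T_j$ satisfies $\tau_0\ge\tau_1\ge\cdots\ge\tau_m\ge n^{1/(m+2)}$.

*Runs.* Choose $\tau_1,\ldots,\tau_m$. We construct patterns $\pi_0,\ldots,\pi_m$ and sets $V=K_0\supseteq\cdots\supseteq K_m$, starting with the empty pattern $\pi_0$. We maintain two invariants.

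- $K_j$ is $(h2^{-j},n2^{-j-1})$-expanding, and $|K_{i}\setminus K_{i+1}|\le7\tau_i/\eta$ for $i<j$.
- The path of $\pi_j$ tests $x_1,\ldots,x_j$ in this order, and before any variable of $K_j$.

By Lemma 7(1), the path of $\pi_j$ tests at least $n/4-7m\tau_0/\eta\ge\tau_j$ variables of $K_j$. Let $Y_j$ consist of the first $\tau_j$ of them.

For $j<m$, obtain $K_{j+1}$ from $K_j$ and $Y_j$ by Lemma 8, breaking ties by a fixed rule. The choice of $\tau_0$ ensures that the lemma applies. Then extend $\pi_j$ to a pattern $\pi_{j+1}$ by an edge $(x_{j+1},y_{j+1})\in Y_j\times K_{j+1}$, where $x_{j+1}$ is not among the first $\lceil\eta\tau_j/6\rceil$ variables of $Y_j$. The number of choices is at least
$$\eta\tau_j-3\lceil\eta\tau_j/6\rceil-24m\ \ge\ \eta\tau_j/4 .$$
No variable of $K_{j+1}$ is tested before $x_{j+1}$ on the path of $\pi_j$. So the paths of $\pi_j$ and $\pi_{j+1}$ agree up to the node testing $x_{j+1}$, and the invariants are preserved.

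Finally, choose an integer $t$ with $\tau_m/2<t\le\tau_m$. A *run* consists of $\tau_1,\ldots,\tau_m$, $\pi_m$ and $t$. It *ends* at the node where the path of $\pi_m$ tests the $t$-th variable of $Y_m$. Its *weight* is $1/(\tau_1\cdots\tau_m)$. The total weight of all runs is at least
$$\sum_{\tau_1,\ldots,\tau_m}\frac{(\tau_m/2)\prod_{j=0}^{m-1}(\eta\tau_j/4)}{\tau_1\cdots\tau_m}
=\frac{\tau_0}{2}\Big(\frac\eta4\Big)^m\prod_{j=1}^m|\mathcal T_j|=\Omega(n\log^m n).$$
It remains to show that the runs ending at any one node $v$ have total weight $O(1)$.

*A node reveals the scales.* For a run ending at $v$ and $1\le j\le m$, we claim that
$$\frac{\eta}{6}\,\tau_j\ \le\ |W_v\cap K_j|\ \le\ \frac{10m}{\eta}\,\tau_j. \tag{1}$$
For $j<m$, the first $\lceil\eta\tau_j/6\rceil$ variables of $Y_j$ are tested before $x_{j+1}$, and hence before $v$. For $j=m$, exactly $t-1\ge\eta\tau_m/6$ variables of $K_m$ are tested before $v$. This gives the left inequality. By Lemma 7(2),
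$$|W_v\cap K_j|\le|K_j\setminus K_m|+\tau_m+2m\le7m\tau_j/\eta+\tau_j+2m,$$
which gives the right inequality.

*The weight at a node.* We list the runs ending at $v$ by choosing $\tau_j$ and $(x_j,y_j)$ for $j=1,\ldots,m$ in turn. The choices with index less than $j$ determine $K_j$. By (1) and the choice of $\Lambda$, at most one value of $\tau_j$ is then possible.

Since $x_j\in W_v$, either $(x_j,y_j)\in E_v$ or $y_j\in W_v\cap K_j$. This leaves at most
$$48m+30m\tau_j/\eta\le78m\tau_j/\eta$$
choices for the edge. At the end, $t$ is determined by $v$. The runs ending at $v$ therefore have total weight at most $(78m/\eta)^m$. □

### 6.4 Comparison with ordered diagrams

For ordered diagrams, the usual cut argument on expanders applies, cf. [Bova and Slivovsky, 2017].

**Proposition 1.** Every ordered diagram for $f$ has $\Omega(n^{m+1})$ nodes labelled by system variables.

*Proof.* There are $\Omega(n)$ system variables $T$ with at least $n/8$ variables on each side of them in the ordering. For a node $v$ labelled by such a $T$, let $W_v$ be the set of variables preceding $T$, and let $U_v$ be its complement. Splicing remains valid, and hence so does Lemma 7(3).

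At least $hn/8$ edges cross this cut. Among them is an induced matching of size $\Omega(n)$ that avoids $T$. Any $m$ of its edges, oriented from $W_v$ to $U_v$, form a full pattern. The path of this pattern tests $T$, because adding $T$ to the input leads to rejection. There are $\Omega(n^m)$ such edge sets, and each node labelled $T$ serves at most $\binom{48m}{m}$ of them. □

Section 8 of [Nielsen et al., 2000] states without proof that, with $m$ faults, some ordering keeps the number of system nodes quadratic in the number of system variables. Proposition 1 shows that for $m\ge2$ this cannot hold for diagrams of the whole kernel.

## 7 BEYOND NOWHERE DENSE MODELS

Outside nowhere dense classes, even a much more general representation fails. A *DNNF* is a circuit of binary $\wedge$- and $\vee$-gates over literals and constants, in which the two inputs of each $\wedge$-gate mention disjoint sets of variables. An FBDD converts into a DNNF with a constant-factor increase in size. As in [Berkholz and Vinall-Smeeth, 2023], the lower bound comes from cliques.

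**Theorem 3.** Let $\mathcal C$ be closed under subgraphs and not nowhere dense. There is a depth $d$ such that, for every fixed $q\ge3$ and $m=\binom q2$, there are arbitrarily large models of depth $d$ with graphs in $\mathcal C$ for which every DNNF for $B_m$ has size $\Omega(n^{q/4})$.

*Proof.* For some $r\geq0$, such a class contains the graph obtained from any graph by subdividing each edge exactly $r$ times [Nešetřil and Ossona de Mendez, 2011], [Dvořák et al., 2013].

Let $S$ have $t$ parents, called *hubs*. For each pair $e$ of hubs, introduce an elementary variable $T_e$ with a private cause. Join $T_e$ to each of its two hubs by a new directed path of length $r+1$. The graph of this model is a subgraph of an $r$-subdivision, so it belongs to $\mathcal C$. The depth is $r+2$, and $n=\Theta(t^2)$. We set $S$ to true.

For a set $J$ of $q$ hubs, let $A_J$ consist of $J$ and, for every pair $e\subseteq J$, the variable $T_e$, its cause and its two paths. Then $A_J$ is accepted. In any accepted set, a true $T_e$ forces both its hubs to be true.

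A *certificate* for an accepted input is obtained by descending from the output, keeping both inputs of each $\wedge$-gate and one true input of each $\vee$-gate. Let $V_\gamma$ be the set of variables below a gate $\gamma$. By the disjointness condition, a certificate containing $\gamma$ mentions $V_\gamma$ only below $\gamma$. So if two certificates contain $\gamma$, then exchanging the values of $V_\gamma$ between their inputs gives two accepted inputs [Bova et al., 2016].

A certificate for $A_J$ mentions all $m$ true variables $T_e$, since removing one of them violates condition 2. Descend in the certificate, always to an input below which most of them occur. We reach a gate $\gamma$ such that $V_\gamma$ contains between $m/3$ and $2m/3$ of them. Group the sets $J$ according to $\gamma$ and $|J\cap V_\gamma|$. There are at most $q+1$ groups for each gate.

Fix $J'$ in a group, and let $J$ be any member of that group. Divide the pairs $e\subseteq J'$ into two classes, according to whether $T_e\in V_\gamma$. One class covers all of $J'$: if a hub is missed by one class, then all its pairs lie in the other.

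Consider the exchanged input that takes this class from $A_{J'}$. It is accepted and has exactly $q$ true hubs, so these hubs are $J'$. It also takes at least $m/3$ true variables $T_e$ from $A_J$, and their pairs must lie in $J'$. Hence $\binom{|J\cap J'|}{2}\ge m/3$, which implies $|J\cap J'|\ge q/2$.

A group thus has $O(t^{q/2})$ members. There are $\binom tq$ sets $J$, so the circuit has $\Omega(t^{q/2})=\Omega(n^{q/4})$ gates. □

Together with Corollary 1 this gives a dichotomy, which needs no complexity assumption.

**Corollary 2.** For a subgraph-closed class $\mathcal C$, the following statements about models with graphs in $\mathcal C$ are equivalent.

1. $\mathcal C$ is nowhere dense.
2. For every fixed $m$, depth and $\varepsilon>0$, the kernel $B_m$ has FBDDs of size $O(n^{1+\varepsilon})$.
3. There is a constant $c$ such that, for every fixed $m$ and depth, $B_m$ has DNNFs of size $O(n^c)$.

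## 8 CONCLUSION

For a fixed number $m$ of faults, troubleshooting kernels of bounded degree and depth have free diagrams of size $O(n\log^m n)$. This is optimal already for degree three and depth one, where every ordered diagram can need $\Omega(n^{m+1})$ nodes. At bounded depth, almost linear size persists on all nowhere dense classes and on no other subgraph-closed class.

The gap between free and ordered diagrams may be contrasted with the situation for join queries of bounded arity over arbitrary databases, where each query variable is tested as one many-valued variable. There, dropping the ordering does not enlarge the classes of queries with diagrams of polynomial size [Schoell and Vinall-Smeeth, 2026].

Our bounds concern the size of the diagram, and hence the number of operations in a propagation. We have not analysed the time needed to build the diagram, and the constants that come from Lemma 2 and the splitter game are large. The best dependence on $m$, when $m$ grows with $n$, remains open.

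## References

[Beame et al., 2013] P. Beame, J. Li, S. Roy and D. Suciu. Lower bounds for exact model counting and applications in probabilistic databases. *UAI*.

[Berkholz and Vinall-Smeeth, 2023] C. Berkholz and H. Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. *ICALP*.

[Bova et al., 2016] S. Bova, F. Capelli, S. Mengel and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*.

[Bova and Slivovsky, 2017] S. Bova and F. Slivovsky. On compiling structured CNFs to OBDDs. *Theory of Computing Systems* 61.

[Bryant, 1986] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35.

[Dvořák et al., 2013] Z. Dvořák, D. Král' and R. Thomas. Testing first-order properties for subclasses of sparse graphs. *Journal of the ACM* 60.

[Gaifman, 1982] H. Gaifman. On local and non-local properties. *Proceedings of the Herbrand Symposium*.

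[Grohe et al., 2017] M. Grohe, S. Kreutzer and S. Siebertz. Deciding first-order properties of nowhere dense graphs. *Journal of the ACM* 64. Numbering as in arXiv:1311.3899.

[Grohe and Schweikardt, 2018] M. Grohe and N. Schweikardt. First-order query evaluation with cardinality conditions. *PODS*.

[Kaski et al., 2012] P. Kaski, M. Koivisto and J. H. Korhonen. Fast monotone summation over disjoint sets. *IPEC*.

[Marcus et al., 2015] A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182.

[Nešetřil and Ossona de Mendez, 2011] J. Nešetřil and P. Ossona de Mendez. On nowhere dense graphs. *European Journal of Combinatorics* 32.

[Nielsen et al., 2000] T. D. Nielsen, P.-H. Wuillemin, F. V. Jensen and U. Kjærulff. Using ROBDDs for inference in Bayesian networks with troubleshooting as an example. *UAI*. arXiv:1301.3880.

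[Pilipczuk et al., 2018] M. Pilipczuk, S. Siebertz and S. Toruńczyk. On the number of types in sparse graphs. *LICS*.

[Razgon, 2016] I. Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica* 75.

[Saranurak and Wang, 2019] T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. *SODA*.

[Schoell and Vinall-Smeeth, 2026] A. T. Schoell and H. Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474.

[Toruńczyk, 2020] S. Toruńczyk. Aggregate queries on sparse databases. *PODS*.

[van Bergerem and Schweikardt, 2026] S. van Bergerem and N. Schweikardt. Counting on nowhere dense classes. arXiv:2609.18875.

[Wegener, 2000] I. Wegener. *Branching Programs and Binary Decision Diagrams*. SIAM.

[Zhu, 2009] X. Zhu. Colouring graphs with bounded generalized colouring number. *Discrete Mathematics* 309.
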